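# A Blaschke–Santaló diagram of planar convex sets with a hole

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ftouhi computes Blaschke–Santaló diagrams of planar convex sets by proving that they are regions between two graphs and then solving two shape optimization problems. We show that such a description can fail for classical functionals. For every sufficiently large $k$, the diagram of the Dirichlet eigenvalues $\lambda_k,\lambda_{k+1}$ and the torsional rigidity is not simply connected: rectangles trace a closed curve around an open region that no convex set reaches. The proof uses an asymptotic formula for the eigenvalue gaps of long convex sets between the first two transverse thresholds. We also study the discontinuity of extremal shapes that Ftouhi observed numerically for $\lambda_1$ at given area and diameter. For $\lambda_k$ with $k$ large, it occurs at least $ck^{1/6}$ times on each of the two boundaries of the diagram.

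## 1 Introduction

The inequalities between three shape functionals are encoded in the set of values that they can take simultaneously. Let $\mathcal K$ be the class of nonempty bounded open convex subsets of $\mathbb R^2$.

**Definition 1.** The Blaschke–Santaló diagram of a triplet $(J_1,J_2,J_3)$ of homogeneous functionals is
$$\{(J_1(\Omega),J_2(\Omega))\mid \Omega\in\mathcal K,\ J_3(\Omega)=1\}.$$
It is *vertically convex* if it meets every vertical line in a connected set.

We write $A$, $P$ and $d$ for the area, the perimeter and the diameter, and $\lambda_1\le\lambda_2\le\cdots$ for the Dirichlet eigenvalues of the Laplacian. The torsional rigidity is
$$T(\Omega):=\max_{v\in H^1_0(\Omega)}\int_\Omega\big(2v-|\nabla v|^2\big).$$

Ftouhi [9] proves that each of the diagrams of $(P,A,d)$ and $(d,\lambda_1,A)$ is the region between two continuous graphs. He then recovers the diagrams by numerically minimizing and maximizing $J_2$ with $J_1$ and $J_3$ prescribed, and proposes this as a general strategy. The same structure was established by Ftouhi and Lamboley [10] for $(P,\lambda_1,A)$, and by Fattah [6] for the diameter, the Cheeger constant and the volume. For diagrams involving $T$ we refer to [1, 13], and for the range of a pair of eigenvalues to [4]. To our knowledge, no diagram of classical functionals on convex bodies has been shown to have a hole.

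We ask how much of this picture survives for higher eigenvalues. We consider:

- the diagram of the triplet $(\lambda_j,\lambda_k,T)$,
$$\mathcal D_{j,k}:=\{(\lambda_j(\Omega),\lambda_k(\Omega))\mid\Omega\in\mathcal K,\ T(\Omega)=1\};$$
- the diagrams of $(d,\lambda_k,A)$ and $(P,\lambda_k,A)$, which for $k=1$ are the spectral diagrams of [9].

Our main result is the following.

**Theorem 2.** *There exists $\delta>0$ such that, for all positive integers $j<k\le(1+\delta)j$:*

1. *the point*
$$Q_{j,k}:=\pi^2\sqrt{\frac{5j}{12}}\ \Big(1,\ 1+\frac{k-j}{2j}\Big)$$
*does not belong to the closure of $\mathcal D_{j,k}$;*
2. *$\mathcal D_{j,k}$ contains a closed curve, traced by rectangles, with winding number $\pm1$ around $Q_{j,k}$.*

*In particular, for all sufficiently large $k$, the diagram of $(\lambda_k,\lambda_{k+1},T)$ is neither simply connected nor vertically convex.*

In [9], the maximizers of $\lambda_1$ at unit area and given diameter are seen numerically to change abruptly near $d\approx1.38$. A similar transition is proved in [5] for the area, the diameter and the inradius. Our second result bounds from below the number of such transitions for $\lambda_k$.

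**Theorem 3.** *There exists $c>0$ such that the following holds for all sufficiently large $k$.*

1. *Let $J$ be $d$ or $P$, and let $B$ be the disk of unit area. For each $x\ge J(B)$, choose any solution $\Omega_x$ of*
$$\min\{\lambda_k(\Omega)\mid\Omega\in\mathcal K,\ A(\Omega)=1,\ J(\Omega)=x\}.$$
*Then $x\mapsto\Omega_x$ has at least $ck^{1/6}$ points of discontinuity, for the Hausdorff distance modulo isometries. The same is true with $\max$ in place of $\min$.*
2. *Among convex sets of unit area, $\lambda_k$ has at least $ck^{1/6}$ pairwise non-congruent local minimizers for the Hausdorff distance.*

We add some comments on these statements and on the tools.

- Theorem 2 remains true for any subclass of $\mathcal K$ containing the rectangles. Examples are the convex polygons with at most $N\ge4$ sides and the convex sets with two axes of symmetry. The constant $\delta$ comes from a compactness argument and is not explicit.
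- The perturbation lemma of [9, 10] says that the disk is the only local minimizer of $\lambda_1$ among convex sets of unit area. Theorem 3(2) shows that it has no counterpart for large $k$.
- Our counting estimate (Lemma 4) is a quantitative planar version of the Weyl law for collapsing convex sets of Frank and Larson [7, Theorem 1.8]. It is proved by the same bracketing method.
- Counting estimates cannot resolve a single gap $\lambda_{k+1}-\lambda_k$. For this we prove a Bohr–Sommerfeld type spacing law, Theorem 6. Projecting on the first transverse mode is standard for low eigenvalues of thin domains [3, 8, 11], and we combine it with the classical WKB and Rellich multiplier methods. The difficulty here is that the index is comparable to the length, while nothing but convexity is known about the ends of the domain.

**Outline of the paper.** Section 2 proves Theorems 2 and 3, using Theorem 6 for the former. Section 3 proves Theorem 6, and Section 4 contains concluding remarks.

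## 2 Proof of Theorems 2 and 3

We use the following notation.

- The letters $c$ and $C$ denote positive constants that may change from line to line. In this section they are absolute.
- $w=w(\Omega)$ is the minimal width of $\Omega$.
- A *profile* is a positive concave function on $(0,1)$.
- For $h>0$ we set
$$F(h):=\sum_{m\ge1}\sqrt{(1-m^2/h^2)_+}\,.$$
This function is continuous and nondecreasing, vanishes on $(0,1]$, and satisfies $F(h)\le\pi h/4$.

### 2.1 Preliminary results on elongated convex sets

After a rigid motion, any $\Omega\in\mathcal K$ is in *standard position*:
$$\Omega=\{0<x<L,\ a(x)<y<b(x)\}\subset\{0<y<w\}.$$
We extend $a,b$ continuously to $[0,L]$ and set $h:=b-a$.

The set $\overline\Omega-\overline\Omega$ contains the closed disk of radius $w$ centered at the origin. Hence $\overline\Omega$ contains a segment $\{x_0\}\times[0,w]$. The concave functions $b$ and $-a$ are therefore nondecreasing on $[0,x_0]$ and nonincreasing on $[x_0,L]$, and $|a'|+|b'|=|h'|$. It follows that $\Omega$ contains a rectangle of size $\frac L4\times\frac w2$, and that
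$$w\le L,\qquad \tfrac12wL\le A\le wL,\qquad L\le d\le\tfrac12P\le L+w.\tag{1}$$

**Lemma 4.** *Let $\Omega$ be in standard position with $\lambda_k(\Omega)=\pi^2$. Then $w>1$, $k\le\frac\pi4wL$, $T\ge cw^3L$, and*
$$\Big|k-\int_0^LF(h)\,dx\Big|\le5w\sqrt L,\qquad\Big|12T-\int_0^Lh^3\,dx\Big|\le Cw^4\sqrt L.$$

*Proof.* The first two assertions follow by comparison with the rectangle $(0,L)\times(0,w)$. The third follows by comparison with the inscribed rectangle, since $w\le L$.

Divide $[0,L]$ into at most $3\sqrt L$ intervals of length at most $\sqrt L$, with $x_0$ as a division point. The part of $\Omega$ above each interval lies between two rectangles, whose heights are the minimum and the maximum of $h$ on that interval.

Consider a rectangle $\ell\times\eta$ with Dirichlet conditions on the horizontal sides, and Dirichlet or Neumann conditions on the vertical ones. Its number of eigenvalues below $\pi^2$, with or without equality, differs from $\ell F(\eta)$ by at most $\eta$. Moreover, the upper and lower Riemann sums of the unimodal function $F(h)$ differ by at most $2w\sqrt L$. Dirichlet–Neumann bracketing gives the estimate for $k$.

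Dropping $v_x$ in the definition of $T$ gives $12T\le\int h^3$. On a rectangle $\ell\times\eta$, the test function $\frac12y(\eta-y)\min\{1,x/\eta,(\ell-x)/\eta\}$ gives $12T\ge\ell\eta^3-C\eta^4$. We conclude by summing over the inner rectangles. ∎

Concavity restricts the distribution of the values of a profile, in the following way.

**Lemma 5.** *Let $\varphi$ be a profile and $s=\sup\varphi$. For a function $G$ on $(0,s]$ that is integrable and bounded near $s$, set*
$$\langle G\rangle_r:=\frac1{s-r}\int_r^sG\quad(0\le r<s),\qquad\langle G\rangle_s:=G(s).$$
*There is a probability measure $\mathfrak p$ on $[0,s]$ such that $\int_0^1G(\varphi)\,dt=\int\langle G\rangle_r\,d\mathfrak p(r)$ for every such $G$.*

*Proof.* The function $r\mapsto|\{\varphi>r\}|$ is concave and nonincreasing on $[0,s)$. So the distribution of $\varphi$ consists of a mass $\alpha\ge0$ at $s$ and a nondecreasing density on $(0,s)$. Write this density as $r\mapsto\sigma([0,r])$ for a positive measure $\sigma$. By Fubini's theorem, $d\mathfrak p=(s-r)\,d\sigma+\alpha\,d\delta_s$ satisfies the identity. Taking $G=1$ shows that it has mass one. ∎

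Suppose that $\Omega_n$ are in standard position and $h_n(L_nt)\to\varphi(t)$ for all $t\in(0,1)$. By concavity, the convergence is locally uniform and the derivatives converge almost everywhere. Also $w_n\to\sup\varphi$, because $h\big((1-\epsilon)x_0+\epsilon L/2\big)\ge(1-\epsilon)w$. The next result is proved in Section 3.

**Theorem 6.** *Let $\Omega_n\in\mathcal K$ be in standard position, with $L_n\to\infty$ and $h_n(L_n\,\cdot)\to\varphi$ on $(0,1)$, where $1<\sup\varphi<2$. If $\lambda_{l_n}(\Omega_n)\to\pi^2$, then*
$$L_n\big(\lambda_{l_n+1}(\Omega_n)-\lambda_{l_n}(\Omega_n)\big)\longrightarrow2\pi^2\Big(\int_{\{\varphi>1\}}\frac{dt}{F(\varphi)}\Big)^{-1}.$$

### 2.2 The diagram of the triplet $(\lambda_j,\lambda_k,T)$

#### 2.2.1 A lemma on profiles

**Lemma 7.** *If a profile satisfies $\int_0^1\varphi^3=5\int_0^1F(\varphi)$, then $1<\sup\varphi<2$ and*
$$\int_{\{\varphi>1\}}\frac{dt}{F(\varphi)}\ne4\int_0^1F(\varphi)\,dt.$$

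*Proof.* Let $s=\sup\varphi$. Clearly $s>1$. Set $G_1(h)=h^3-5F(h)$, so that $\int G_1(\varphi)=0$. Set $G_2=0$ on $(0,1]$ and $G_2=1/F-4F$ on $(1,2)$.

For $1\le h\le2$ we use the variable $q=\sqrt{h^2-1}$. Then $F=q/h$, and the primitives $\Gamma_i(h)=\int_0^hG_i$ are
$$\Gamma_1=\tfrac14(1+q^2)^2-5(q-\arctan q),\qquad\Gamma_2=4\arctan q-3q.$$

On $[1,2]$, $G_1$ has the sign of the convex function $(1+q^2)^2-5q$. This function is positive at $q=0$ and $q=\sqrt3$, and negative at $q=\frac14$ and $q=\frac65$. For $h\ge2$ we have $5F(h)\le5\pi h/4<h^3$. Thus $\Gamma_1$ increases on $(0,h_1)$, decreases on $(h_1,h_2)$ and increases on $(h_2,\infty)$, where
$$q(h_1)<\tfrac14,\qquad \tfrac65<q(h_2)<\sqrt3.$$
The function $\Gamma_2$ vanishes on $[0,1]$, increases until $q=1/\sqrt3$, and then decreases.

By Lemma 5, $\int G(\varphi)>0$ whenever
$$G(s)>0\quad\text{and}\quad\int_r^sG>0\ \text{ for all }r\in[0,s).\tag{2}$$

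If $s\ge2$, then $G_1$ satisfies (2), because
$$\Gamma_1(h_1)\le\tfrac14h_1^4<\tfrac12<4-5\sqrt3+\tfrac{5\pi}3=\Gamma_1(2).$$
This contradicts the hypothesis, so $s<2$.

It remains to prove $\int G_2(\varphi)\ne0$. It suffices to find, for each $s\in(1,2)$, a linear combination $G$ of $G_1$ and $G_2$ that satisfies (2).

- If $0<q(s)<1/\sqrt3$, take $G=G_2$, which is positive on $(1,s]$.
- If $1/\sqrt3\le q(s)\le\frac9{10}$, take $G=G_2-\frac85G_1$. It is negative on $(0,1)$, while on $(1,s]$
$$G=\frac1F+4F-\frac85h^3\ge4-\frac85(1.81)^{3/2}>0.$$
Its primitive equals $0.081\ldots>0$ at $q=1/\sqrt3$, which gives (2).
- If $\frac9{10}\le q(s)\le\frac65$, take $G=-G_1$. Here (2) holds because $\Gamma_1=-0.016\ldots<0$ at $q=\frac9{10}$.
- If $\frac65\le q(s)<\sqrt3$, take $G=-G_2$. Here (2) holds because $\Gamma_2=-0.095\ldots<0$ at $q=\frac65$. ∎

#### 2.2.2 Proof of Theorem 2

We use the scale-invariant coordinates
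$$X:=\frac{12\,T\lambda_j^2}{\pi^4j},\qquad Y:=\frac j{k-j}\Big(\frac{\lambda_k}{\lambda_j}-1\Big).$$
For $T=1$, the map $(\lambda_j,\lambda_k)\mapsto(X,Y)$ is a homeomorphism of the right half-plane. It sends $Q_{j,k}$ to $Q:=(5,\frac12)$. Note that $j<k\le(1+\delta)j$ forces $j\ge1/\delta$.

***The omitted point.*** Suppose that the first assertion fails for every $\delta$. Then there is a sequence of sets $\Omega\in\mathcal K$ and of indices $j<k$ such that $k/j\to1$ and $(X,Y)\to Q$. Dilate each set so that $\lambda_j=\pi^2$ and put it in standard position.

By Lemma 4, $X=12T/j\ge cw^2$, so $w$ is bounded. Since $j\le\frac\pi4wL$, we have $L\to\infty$. Along a subsequence, $h(L\,\cdot)$ converges to a profile $\varphi$, and Lemma 4 gives
$$\frac jL\to\int_0^1F(\varphi),\qquad\frac{12T}L\to\int_0^1\varphi^3.$$
Hence $\int\varphi^3=5\int F(\varphi)$, and $1<\sup\varphi<2$ by Lemma 7.

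Since $Y$ is bounded and $k/j\to1$, we have $\lambda_k\to\pi^2$. Theorem 6 therefore applies to every sequence of indices $l$ with $j\le l<k$, so its conclusion is uniform in these indices. Averaging over $l$ gives
$$Y=\frac j{\pi^2L}\cdot\frac{L(\lambda_k-\lambda_j)}{k-j}\longrightarrow2\int_0^1F(\varphi)\ \Big(\int_{\{\varphi>1\}}\frac{dt}{F(\varphi)}\Big)^{-1}.$$
By Lemma 7 this limit is not $\frac12$, a contradiction.

***The closed curve.*** For $\frac1{10}\le q\le\sqrt3$, let $\gamma(q)=(X,Y)$ be the point given by the rectangle $(0,j/q)\times(0,1)$. Its eigenvalues are $\pi^2(m^2+q^2l^2/j^2)$ with $m,l\ge1$. Thus $\lambda_j=\pi^2(1+q^2)$. Since $12T=j/q+O(1)$,
$$X=\frac{(1+q^2)^2}q+O(\delta).$$
The main term decreases until $q=1/\sqrt3$ and then increases. Its values, rounded to two decimals, are:

| $q$ | $1/10$ | $1/6$ | $1/\sqrt3$ | $3/2$ | $\sqrt3$ |
|---|---|---|---|---|---|
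| $(1+q^2)^2/q$ | 10.20 | 6.34 | 3.08 | 7.04 | 9.24 |

Let $\delta$ be small. For $q\le\frac32$, the first $k$ eigenvalues all have $m=1$, so
$$Y=\frac{k+j}j\cdot\frac{q^2}{1+q^2}.\tag{3}$$
For $q=\sqrt3$, the eigenvalues with $m=2$ and $l\le k-j$ show that $\lambda_k\le\pi^2\big(4+3(k-j)^2/j^2\big)$. Hence $Y\le\frac34\delta$ there.

Now compare two arcs of $\gamma$.

- The arc $\gamma([\frac1{10},\frac16])$ lies in the strip $\frac1{100}<Y<1$ and goes from $X>10$ to $X<7$.
- The arc $\gamma([\frac32,\sqrt3])$ lies in the strip $7<X<10$ and goes from $Y>1$ to $Y<\frac1{100}$.

One crosses the rectangle $[7,10]\times[\frac1{100},1]$ horizontally and the other crosses it vertically, so they meet. Thus $\gamma(q')=\gamma(q'')$ for some $q'\le\frac16$ and $q''\ge\frac32$.

On the closed curve $\gamma|_{[q',q'']}$ we have $X>6$ whenever $q\notin[\frac16,\frac32]$. On $[\frac16,\frac32]$, (3) shows that $Y$ is strictly increasing. It passes through $\frac12$ at $q=1/\sqrt3+O(\delta)$, where $X<4$. So the curve meets the half-line $\{X\le5,\ Y=\frac12\}$ exactly once, and crosses it there. Its winding number around $Q$ is therefore $\pm1$.

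Finally, such a curve is not contractible in $\mathcal D_{j,k}$, and it meets both vertical half-lines issuing from $Q_{j,k}$. ∎

### 2.3 The diagrams of the triplets $(d,\lambda_k,A)$ and $(P,\lambda_k,A)$

#### 2.3.1 An oscillation lemma

Let $R(h):=F(h)-\frac\pi4h+\frac12$. As in the classical circle problem, Poisson summation and the asymptotics of the Bessel function $\mathrm J_1$ give, for $h\ge1$,
$$R(h)=\sum_{m\ge1}\frac{\mathrm J_1(2\pi mh)}{2m}=\frac{\Phi(h)}{\sqrt h}+O(h^{-3/2}),\qquad\Phi(h):=\sum_{m\ge1}\frac{\cos(2\pi mh-\frac{3\pi}4)}{2\pi m^{3/2}}.\tag{4}$$
The function $\Phi$ is continuous, $1$-periodic, of mean zero and not identically zero. Hence $M_-:=\min\Phi<0<M_+:=\max\Phi$. The function $R$ is bounded, and an integration by parts gives
$$\Big|\int_r^sR\Big|\le C(1+r)^{-1/2}\qquad(0\le r\le s).\tag{5}$$
We fix a zero $s_0$ of $\Phi$.

**Lemma 8.** *There is $\kappa>0$ such that every profile $\varphi$ with $s=\sup\varphi$ sufficiently large satisfies*
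$$M_--\frac Cs\le\sqrt s\int_0^1R(\varphi)\le M_++\frac Cs.\tag{6}$$
*If moreover $s\in s_0+\mathbb Z$, then*
$$M_-+\kappa\le\sqrt s\int_0^1R(\varphi)\le M_+-\kappa.\tag{7}$$

*Proof.* The mean of $\Phi$ over $[s_0-\ell,s_0]$ is continuous in $\ell>0$ and lies strictly between $M_-$ and $M_+$. It tends to $0$ as $\ell\to0$ and as $\ell\to\infty$. So these means, and $0$, belong to $[M_-+2\kappa,M_+-2\kappa]$ for some $\kappa>0$.

By Lemma 5 it suffices to bound $\sqrt s\,\langle R\rangle_r$. Fix a large constant $\ell_0$. If $s-r\ge\ell_0$, then (5) gives $\sqrt s\,|\langle R\rangle_r|\le C/\ell_0+C/\sqrt s\le\kappa$. If $s-r\le\ell_0$, then (4) gives $\sqrt s\,\langle R\rangle_r=\langle\Phi\rangle_r+O(1/s)$. Both estimates follow. ∎

#### 2.3.2 Proof of Theorem 3

It is convenient to let $J$ denote $d$ or $P/2$. Given $\Omega\in\mathcal K$, dilate it so that $\lambda_k=\pi^2$, put it in standard position, and define
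$$s:=w,\quad\mu:=\frac{\sqrt{4kA/\pi}}J,\quad\varepsilon:=\frac12+\frac{k-\pi A/4}J,\quad\bar h:=\frac AL,\quad\bar R:=\frac1L\int_0^LR(h).$$
The functionals $s,\mu,\varepsilon$ are continuous and invariant under similarities. If the original set has unit area and $\omega=\sqrt{\lambda_k(\Omega)}/\pi$, then
$$\mu=\frac{\sqrt{4k/\pi}}{J(\Omega)},\qquad\varepsilon=\frac12+\frac1{J(\Omega)}\Big(\frac k\omega-\frac{\pi\omega}4\Big).$$
So minimizing $\lambda_k$ at given $A$ and $J$ amounts to maximizing $\varepsilon$ at given $\mu$. Likewise, maximizing $\lambda_k$ amounts to minimizing $\varepsilon$.

We always have
$$\mu\le s\le C(1+\mu).\tag{8}$$
The first inequality follows from (1) and $k\le\frac\pi4wL$. For the second, the inscribed rectangle gives $k\ge cwL$ as soon as $w\ge8$, and we use (1) again.

If $s\le k^{1/6}$, then $L\ge k/s\ge s^5$. Lemma 4 and (1) then give
$$k=\frac\pi4A-L\Big(\frac12-\bar R+O(s^{-3/2})\Big),\qquad\varepsilon=\bar R+O(s^{-3/2}),\qquad|\mu-\bar h|\le C_0,\tag{9}$$
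where $C_0$ is an absolute constant.

***Competitors.*** Let $C_1\le\mu_0\le k^{1/6}/C_1$, where $C_1$ is a large constant. Choose $s'\in[\mu_0+C_0,\mu_0+C_0+1]$ with $\Phi(s')=M_\pm$. For $0\le\sigma\le\sigma_0:=(4C_0+2)/s'$, consider the right trapezoid of height $s'$ with horizontal bases $L'$ and $(1-\sigma)L'$.

As $L'$ increases, $\lambda_k$ decreases strictly from $+\infty$ to $(\pi/s')^2$. So exactly one value of $L'$ gives $\lambda_k=\pi^2$, and this value depends continuously on $\sigma$. It satisfies $L'\ge k/s'\ge s'^5$, so the trapezoid has minimal width $s'$, and $\bar h=s'(1-\sigma/2)$.

By (9), $\mu\ge\mu_0$ for $\sigma=0$ and $\mu\le\mu_0$ for $\sigma=\sigma_0$. Hence one of these trapezoids has $\mu=\mu_0$. For it, $\bar R=(1-\sigma)R(s')+\frac\sigma{s'}\int_0^{s'}R$, and (4), (5) and (9) give
$$\varepsilon=M_\pm\,\mu_0^{-1/2}+O(\mu_0^{-3/2}).\tag{10}$$

***Discontinuities.*** Let $\Omega$ maximize $\varepsilon$ subject to $\mu=\mu_0$. By (8), $\mu_0\le s\le k^{1/6}$. By (9) and (10),
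$$\bar R\ge M_+\mu_0^{-1/2}-C\mu_0^{-3/2}.$$
Comparing this with (6) and (7), we obtain, for $C_1$ large,
$$\mu_0\le s(\Omega)\le\mu_0+C_2\qquad\text{and}\qquad s(\Omega)\notin s_0+\mathbb Z,\tag{11}$$
with $C_2$ absolute. The same argument with $M_-$ gives (11) for the minimizers of $\varepsilon$.

Take any selection of extremal sets, and let $\mu_0$ run through an interval of length $C_2+1$. By (11), $s$ increases by at least $1$ between the endpoints but takes no value in $s_0+\mathbb Z$. So the selection is discontinuous somewhere in that interval. The range $[C_1,k^{1/6}/C_1]$ contains at least $ck^{1/6}$ disjoint such intervals, which proves the first assertion.

***Local minimizers.*** Let $n\in s_0+\mathbb Z$ with $C_1\le n\le k^{1/6}-1$. Consider the convex sets of unit area with $n\le s\le n+1$. Their diameters are bounded by (8), so this class is compact up to translations. On it, (9) gives
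$$\frac{\pi^2k}{\lambda_k}=\frac\pi4-\frac{\frac12-\bar R+O(n^{-3/2})}{\bar h}.$$

The class contains a rectangle with $\Phi(s)=M_+$. For this rectangle the right-hand side equals
$$\frac\pi4-\frac1{2n}+M_+n^{-3/2}+O(n^{-2}).$$
If instead $s\in\{n,n+1\}$, then (7) and $\bar h\le s$ show that the right-hand side is at most
$$\frac\pi4-\frac1{2n}+(M_+-\kappa)n^{-3/2}+O(n^{-2}).$$
Hence $\lambda_k$ attains its minimum over the class at a set with $n<s<n+1$. Since $s$ is continuous, this set is a local minimizer among all convex sets of unit area. Different values of $n$ give non-congruent sets. ∎

## 3 Spacing of the eigenvalues of long convex sets

We now prove Theorem 6. We omit the index $n$, pass to subsequences freely, and allow constants to depend on the sequence. After dilations with ratios tending to $1$, we may assume $\lambda_l=\pi^2$. Let $u$ be a corresponding real eigenfunction with $\|u\|=1$, where $\|\cdot\|$ is the norm of $L^2(\Omega)$. Set
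$$I:=\{\varphi>1\}=(t_-,t_+),\qquad\xi:=\pi\sqrt{1-\varphi^{-2}},\qquad\Theta:=\int_I\frac{dt}\xi,\qquad\tau_*:=\frac{2\pi}\Theta.$$
The integral is finite, since $\varphi-1\ge c\operatorname{dist}(\cdot,\partial I)$ on $I$ by concavity. We must prove that $L(\lambda_{l+1}-\lambda_l)\to\tau_*$.

We will use the quantity
$$E(x):=\int_{a(x)}^{b(x)}\big(u_x^2-u_y^2+\pi^2u^2\big)\,dy.$$
We also use a classical fact about bounded convex domains [12, Chapter 3]: if $U\in H^1_0(\Omega)$ and $\Delta U\in L^2(\Omega)$, then
$$U\in H^2(\Omega)\qquad\text{and}\qquad\|D^2U\|\le\|\Delta U\|.\tag{12}$$

### 3.1 Reduction to one transverse mode

**Lemma 9.** *Let $\tau_n\to\tau$ in $\mathbb R$, and let $\beta\in L^\infty(0,1)$ be real. Let $v=v_n\in H^1_0(\Omega)$ be real and bounded in $L^2$, with*
$$-\Delta v-\pi^2v=g/L,\qquad g:=\tau_nv+\beta(x/L)\,u.\tag{13}$$
*Along a subsequence, there are a constant $Z_u\in\mathbb C$ and a function $Z_v\in H^1_{\rm loc}(I;\mathbb C)$ with the following properties. First,*
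$$Z_v'=-\frac i{2\xi}\,(\tau Z_v+\beta Z_u).\tag{14}$$
*Second, as functions of $t=x/L$, weakly in $L^1_{\rm loc}(I)$,*
$$L\!\int uv\,dy\rightharpoonup\frac{\operatorname{Re}(Z_v\overline{Z_u})}{2\xi},\qquad L\!\int(uv_x-vu_x)\,dy\rightharpoonup\operatorname{Im}(Z_v\overline{Z_u}),\qquad LE\rightharpoonup\xi|Z_u|^2.\tag{15}$$
*Likewise, $L\int u^2dy\rightharpoonup|Z_u|^2/(2\xi)$ and $L\int v^2dy\rightharpoonup|Z_v|^2/(2\xi)$.*

*Proof.* All estimates are for $x/L$ in a fixed compact subinterval of $I$. There, $1+c\le h\le2-c$ and $|a'|+|b'|\le C/L$. Set
$$e:=\sqrt{2/h}\,\sin\frac{\pi(y-a)}h,\qquad v_1:=\int ve\,dy,\qquad p:=\int v_xe\,dy,\qquad v^\perp:=v-v_1e,$$
and define $g_1$ in the same way as $v_1$. The sequence $v$ is bounded in $H^1$, and
$$|e_x|\le C/L,\qquad\int ee_x\,dy=0,\qquad\int e\,v^\perp_x\,dy=-\int e_xv^\perp dy.\tag{16}$$

*The higher modes.* Since $\int(v_y^\perp)^2dy\ge4\pi^2h^{-2}\int(v^\perp)^2dy$ and $h\le2-c$, we have
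$$\int\big(v_yv_y^\perp-\pi^2vv^\perp\big)dy\ge c\int\big((v_y^\perp)^2+(v^\perp)^2\big)dy.$$
Test (13) with $\chi(x/L)^2v^\perp$, where $\chi\in C_c^\infty(I)$. Using $v_x=v_1'e+v_1e_x+v_x^\perp$ and (16), we get
$$\|\chi\nabla v^\perp\|^2+\|\chi v^\perp\|^2\le\frac CL\big(\|\chi\nabla v^\perp\|+\|\chi v^\perp\|\big).$$
Hence $v^\perp$, $\nabla v^\perp$ and $v_x-pe$ are $O(1/L)$ in $L^2$ on the region considered.

*The first mode.* Let $\xi_n(x)=\pi\sqrt{1-h(x)^{-2}}$. Differentiating $v_1$, and testing (13) with functions $\psi(x)e$, we find
$$v_1'=p+\int v^\perp e_x\,dy,\qquad p'=-\xi_n^2v_1-\frac{g_1}L+\int(v_1e_x+v_x^\perp)\,e_x\,dy.$$
Both integrals are $O(L^{-2})$ in $L^2(dx)$. Let $S$ be a primitive of $\xi_n$ and set
$$z_v(t):=\sqrt L\,\exp(iS)\big(\xi_n^{1/2}v_1+i\xi_n^{-1/2}p\big)\Big|_{x=Lt}.$$
Equivalently,
$$\sqrt L\,v_1=\xi_n^{-1/2}\operatorname{Re}\big(\exp(-iS)z_v\big),\qquad\sqrt L\,p=\xi_n^{1/2}\operatorname{Im}\big(\exp(-iS)z_v\big).\tag{17}$$
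The system for $(v_1,p)$ becomes
$$\frac{dz_v}{dt}=\frac{L\xi_n'}{2\xi_n}\exp(2iS)\,\overline{z_v}-i\xi_n^{-1/2}\exp(iS)\sqrt L\,g_1+O_{L^2(dt)}(1/L).\tag{18}$$
So $z_v$ is bounded in $H^1_{\rm loc}(I)$, and a subsequence converges locally uniformly to some $Z_v$. The same applies to $u$, with $g=0$, and defines $Z_u$.

*Passage to the limit.* We have $\xi_n(Lt)\to\xi(t)$ locally uniformly and $\xi_n\exp(2iS)=\frac1{2iL}\frac d{dt}\exp(2iS)$. Hence $\exp(2iS)$ tends weakly-$*$ to $0$. The functions $L\xi_n'(Lt)$ are locally bounded and converge almost everywhere. So the first term on the right of (18) tends weakly to $0$.

By (17), the second term tends weakly to the right-hand side of (14). This proves (14) and shows that $Z_u$ is constant. The remaining limits follow from (17), the bounds on the higher modes, and the weak convergence of $\exp(2iS)$. ∎

### 3.2 No concentration at the ends

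**Lemma 10.** *We have*
$$\lim_{t\downarrow t_-}\limsup_n\int_{\{x<Lt\}}u^2=0,\qquad\lim_{t\uparrow t_+}\limsup_n\int_{\{x>Lt\}}u^2=0.$$
*Consequently $|Z_u|^2=2/\Theta$.*

*Proof.* By symmetry it suffices to treat $t_-$. Let $\nu$ be the outer normal. Since $u\in H^2(\Omega)$, the Rellich identity
$$\int_{\partial\Omega}|\nabla u|^2\,V\cdot\nu=\int_\Omega2\,DV\nabla u\cdot\nabla u-\operatorname{div}V\,\big(|\nabla u|^2-\pi^2u^2\big)\tag{19}$$
holds for every Lipschitz vector field $V$.

***Step 1: a bound on $E$.*** Taking $V=(\psi(x),0)$ in (19) gives, for almost every $\bar x$,
$$E(\bar x)=-\int_{\partial\Omega\cap\{x<\bar x\}}|\nabla u|^2\nu_x=\int_{\partial\Omega\cap\{x>\bar x\}}|\nabla u|^2\nu_x.$$
Thus $E$ has a continuous nonnegative representative on $(0,L)$. It is nondecreasing on $(0,x_0)$ and nonincreasing on $(x_0,L)$.

Since $\int_0^LE=2\|u_x\|^2\le2\pi^2$, there is $\bar x\in[L/3,2L/3]$ with $E(\bar x)\le C/L$. Strictly between $x_0$ and $\bar x$, concavity gives $|\nu_x|\le|h'|\le3w/L$. Applying (19) to the dilation field based at the center of the inscribed rectangle gives $\int_{\partial\Omega}|\nabla u|^2\le C$. Hence
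$$0\le E\le C/L\quad\text{on }(0,L).\tag{20}$$

For a fixed smooth $\chi$, testing the equation with $\chi(x/L)u$ gives $2\int_\Omega\chi u_x^2=\int_0^L\chi E\,dx+O(1/L)$. Therefore
$$\limsup_n\int_{\{x<Lt\}}u_x^2\le Ct\qquad(t>0).\tag{21}$$

***Step 2: a bound on the mass.*** Let $0<x_1<x_2<L$ with $h'(x_2)>0$, where derivatives are taken from the right. The tangents to the graphs of $a$ and $b$ at $x_2$ meet at a point $(x_*,y_*)$ with
$$x_*\le0,\qquad x_2-x_*\le w/h'(x_2),\qquad0\le y_*\le w.$$

Let $\chi$ equal $1$ for $x\le x_1$, vanish for $x\ge x_2$, and be affine in between. The field $V=\chi(x)\,(x-x_*,y-y_*)$ satisfies $V\cdot\nu\le0$ on $\partial\Omega$. Indeed, on the upper graph and for $x<x_2$,
$$b(x)-y_*\le b'(x_2)(x-x_*)\le b'(x)(x-x_*).$$
The lower graph is treated in the same way, and on a vertical side at $x=0$ we use $x_*\le0$. So (19) yields
$$2\pi^2\int_\Omega\chi u^2\le-\int_0^L\chi'\Big((x-x_*)E+2\int(y-y_*)u_xu_y\,dy\Big)dx,$$
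and hence
$$\int_{\{x<x_1\}}u^2\le\frac C{x_2-x_1}\Big(\frac1{h'(x_2)}\int_{x_1}^{x_2}E\,dx+\|u_x\|_{L^2(\{x<x_2\})}\Big).\tag{22}$$

***Step 3: the case $\varphi(t_-+)=1$.*** Take $x_1=Lt$ and $x_2=Lt'$, with $t_-<t<t'$ close to $t_-$. Since $\sup\varphi>1$, concavity gives $Lh'(x_2)\ge c$ for large $n$, with $c$ independent of $t$ and $t'$. By (22) and (15),
$$\limsup_n\int_{\{x<Lt\}}u^2\le\frac{C|Z_u|^2}{t'-t}\int_t^{t'}\xi.$$
The right-hand side tends to $0$ as $t,t'\to t_-$.

***Step 4: the case $\varphi(t_-+)>1$.*** Here $t_-=0$. Fix $\eta>0$ with $1+2\eta<\varphi(0+)$. Let $x_1$ and $x_2$ be the first points of $[0,L]$ where $h\ge1+\eta$ and $h\ge1+2\eta$, respectively. Then $x_2=o(L)$, so $\|u_x\|_{L^2(\{x<x_2\})}\to0$ by (21). We claim that
$$\int_{\{x<x_1\}}u^2\to0.\tag{23}$$
We may assume $x_1>0$, so that $h(x_1)=1+\eta$ and $h(x_2)=1+2\eta$.

- If $x_2-x_1\le1$, concavity gives $x_1\le2/\eta$. Then (23) follows from Poincaré's inequality in the variable $x$.
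- If $x_2-x_1>1$, note that $\liminf Lh'(x_2)\ge(\varphi(t)-1-2\eta)/t$ for every small $t>0$. Hence $Lh'(x_2)\to\infty$, and (23) follows from (20) and (22).

It remains to treat the region $x_1<x<Lt$, for small fixed $t$. Let $U=\chi(x/L)u$, where $0\le\chi\le1$ is smooth, equal to $1$ on $[0,t]$ and to $0$ beyond $2t$. Then $\|\Delta U+\pi^2U\|=O(1/L)$. Inequality (12) implies $\int U_{xx}U_{yy}\ge0$, so
$$\|U_{xx}\|^2\le\int_\Omega U_{xx}\Delta U=\pi^2\|U_x\|^2+o(1).$$
Together with (21), this gives $\|U_{yy}+\pi^2U\|^2\le Ct+o(1)$.

For $x_1<x<Lt$ we have $1+\eta\le h(x)\le2-c$. So $\pi^2$ stays at a fixed positive distance from the Dirichlet spectrum of the interval $(a(x),b(x))$. Therefore
$$\limsup_n\int_{\{x_1<x<Lt\}}u^2\le Ct,$$
with $C$ independent of $t$. With (23), this completes the second case.

Finally, the two limits and Lemma 9 give $1=\|u\|^2\to|Z_u|^2\Theta/2$. ∎

### 3.3 Proof of Theorem 6

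Let $v$ be as in Lemma 9 and set $\Xi:=Z_v\overline{Z_u}$. Green's formula gives, for almost every $\bar x$,
$$L\int(uv_x-vu_x)(\bar x,y)\,dy=-\int_{\{x<\bar x\}}ug=\int_{\{x>\bar x\}}ug.$$
Since $g$ is bounded in $L^2$, Lemma 10 and (15) show that $\operatorname{Im}\Xi\to0$ at both ends of $I$.

Introduce the variable $\theta=\frac\pi\Theta\int_{t_-}^t\xi^{-1}\in(0,\pi)$. By (14) and $|Z_u|^2=2/\Theta$, the function $\Xi$ extends continuously to $[0,\pi]$ and solves
$$\frac{d\Xi}{d\theta}=-i\frac\tau{\tau_*}\,\Xi-\frac i\pi\,\beta,\qquad\operatorname{Im}\Xi(0)=\operatorname{Im}\Xi(\pi)=0.\tag{24}$$

***Lower bound.*** Suppose that $\tau_n:=L(\lambda_{l+1}-\lambda_l)\to\tau\in[0,\tau_*)$ along a subsequence. Let $v$ be a real normalized eigenfunction for $\lambda_{l+1}$, orthogonal to $u$. It solves (13) with $\beta=0$.

After dilations with ratios tending to $1$, the two limits in Lemma 10 apply to $v$ as well. Hence $Z_v\not\equiv0$. By (24), $\Xi=\Xi_0\exp(-i\theta\tau/\tau_*)$ with $\Xi_0$ real and nonzero, and $\sin(\pi\tau/\tau_*)=0$. This forces $\tau=0$. But then (15) and Lemma 10 give
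$$0=\int_\Omega uv\longrightarrow\frac{\Xi_0\Theta}2\ne0,$$
a contradiction.

***Upper bound.*** Suppose that $L(\lambda_{l+1}-\lambda_l)\ge\tau_*+c$ along a subsequence. Then $\pi^2+\tau_*/L$ is at distance at least $\min\{c,\tau_*\}/L$ from the spectrum. Take $\tau_n=\tau_*$, and take $\beta=\cos\theta$ on $I$ and $\beta=0$ elsewhere. With these choices, (13) has a solution $v$ that is bounded in $L^2$. By (24),
$$\frac d{d\theta}\big(\exp(i\theta)\,\Xi\big)=-\frac i\pi\exp(i\theta)\cos\theta.$$
Integrating over $(0,\pi)$ and taking imaginary parts gives $0=-\frac12$, a contradiction.

Thus $L(\lambda_{l+1}-\lambda_l)\to\tau_*$. Since $\xi=\pi F(\varphi)$ on $I$, this is the stated limit. ∎

## 4 Conclusion

The functionals $\lambda_j$, $\lambda_k$ and $T$ are continuous on $\mathcal K$, homogeneous, monotone under inclusion and invariant under isometries. By Theorem 2, these properties do not suffice for the description used in [9]. For the indices in that theorem, even exact solutions of the two optimization problems would produce a region strictly larger than the diagram. Sampling methods such as [2, 14] do not presuppose vertical convexity and could be used to look for holes at small indices.

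We do not know the smallest $k$ for which $\mathcal D_{k,k+1}$ has a hole, nor whether holes occur with $A$ in place of $T$. We do not claim that the exponent $1/6$ in Theorem 3 is optimal.
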